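# On ε-Admissibility When the Centre of the Parameter Space Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is ε-admissible on a set if no competitor lowers its risk by more than ε at every point of that set. We determine the smallest ε that one estimator of a $d$-dimensional Gaussian mean can attain on all translates of a given set. For balls of radius $\rho\sqrt d$, it is asymptotic to $d\{(1-\rho^2)/(1+\rho^2)\}^2$ if $\rho<1$, asymptotic to $\log d$ if $\rho=1$, and exponentially small if $\rho>1$. A single asymptotically minimax estimator is optimal for all $\rho\le1$, whereas no exactly minimax estimator does better than maximum likelihood. For general convex sets the transition is governed by volume. For centres in a Sobolev ellipsoid we find the exact constant at every radius. At radius zero it is Pinsker's constant.

*MSC:* 62C15, 62C20, 62G05. *Keywords:* Bayes risk, decision theory, Gaussian sequence model, multiple shrinkage, superefficiency.

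## 1. Introduction

Suppose that we observe $X=\theta+Z$, where $\theta$ lies in $\mathbb R^d$ or $l^2$ and $Z$ has independent standard normal coordinates. Write $P_\theta$ for the law of $X$ and $R(\theta,\delta)=\mathrm E\|\delta(X)-\theta\|^2$ for the risk. For a parameter set $\Theta$, put
$$\mathcal R(\Theta,\delta)=\sup_{\tilde\delta}\inf_{\theta\in\Theta}[R(\theta,\delta)-R(\theta,\tilde\delta)],$$
where $\tilde\delta$ ranges over estimators with finite risk on $\Theta$. This is the least ε for which $\delta$ is ε-admissible.

Yano and Komaki (2017) proposed $\mathcal R$ as a way to rank estimators that share the minimax rate. Let $\mathbb B$ be the closed unit ball. On $\sqrt d\,\mathbb B$ they showed that $\mathcal R$ is bounded for the James–Stein estimator and of order $d$ for the maximum likelihood estimator. They obtained related results for a Poisson model and for Sobolev ellipsoids.

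They also noted that the criterion is informative only for estimators built without full knowledge of $\Theta$. Their estimators do know the centre of $\Theta$, however, and the bound for the James–Stein estimator comes entirely from its risk at that point. If the ball is moved far away, the advantage disappears.

We ask whether an estimator can resist uniform improvement wherever the parameter set lies. For a set $K\subset\mathbb R^d$, define
$$\mathcal L(K,\delta)=\sup_{c\in\mathbb R^d}\mathcal R(c+K,\delta),\qquad \mathcal E(K)=\inf_\delta\mathcal L(K,\delta).$$
This is a high-dimensional counterpart of local asymptotic admissibility (Hájek, 1972). When $K$ is a point, $\mathcal E(K)$ is the minimax risk.

We first determine $\mathcal E$ for balls. Every estimator can be uniformly improved by at least $d\{(d-r^2)/(d+r^2)\}^2$ on balls of radius $r<\sqrt d$ with suitably chosen centres, and this amount is asymptotically sharp. At radius $\sqrt d$, the value used by Yano and Komaki, the exact price of not knowing the centre is $(1+o(1))\log d$. Beyond that radius the possible improvement is exponentially small.

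We further treat arbitrary convex sets. Up to a factor $1.21$ and a logarithmic remainder, $\mathcal E(K)^{1/2}$ is the amount by which $K$ must be thickened to reach the volume of $\sqrt d\,\mathbb B$.

Finally, we let the centre range over a Sobolev ellipsoid and obtain an extension of Pinsker's theorem to ε-admissibility.

Section 2 collects the tools and discusses earlier work. Sections 3 and 4 treat the high-dimensional and nonparametric models, and Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Bounds for ε-admissibility

The first lemma is the classical duality between ε-admissible and ε-Bayes rules. Its upper-bound half is Lemma 2.2 of Yano and Komaki (2017).

**Lemma 2.1.** *If $\Theta$ is nonempty, closed, bounded and convex, then*
$$\mathcal R(\Theta,\delta)=\inf_\Pi\mathrm E\|\delta(X)-\mathrm E[\theta\mid X]\|^2,$$
*where $\theta\sim\Pi$ and $\Pi$ ranges over finitely supported priors on $\Theta$. In particular, $\mathcal R(\Theta,\delta)\le\inf_{\theta\in\Theta}R(\theta,\delta)$.*

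*Proof.* Points at which $\delta$ has infinite risk can be ignored on both sides. Projection onto $\Theta$ reduces the loss, so we may take $\tilde\delta$ to be $\Theta$-valued. Such estimators form a convex, weakly compact subset of $L^2(P_0;l^2)$.

On this set $R(\theta,\cdot)$ is convex. It is norm continuous because $P_\theta\ll P_0$ and the loss is bounded, so it is weakly lower semicontinuous. The minimax theorem of Fan (1953) therefore interchanges $\sup_{\tilde\delta}$ and $\inf_\Pi$. For fixed $\Pi$ the supremum is attained by the posterior mean, and its value is the displayed expectation. ∎

For lower bounds we make the centre $c$ random. The noise $Z$ is always independent of $(c,\theta)$, and we write
$$m_c=\mathrm E[\theta\mid c,X],\qquad m=\mathrm E[\theta\mid X].$$

**Lemma 2.2.** *Let $K$ be nonempty, closed, bounded and convex, and let $\eta>0$. Let $c$ be a square-integrable random vector with values in a set on which $\mathcal R(\cdot+K,\delta)<\varepsilon$. Then $\theta$ can be drawn given $c$ so that $\theta-c\in K+\eta\mathbb B$ and*
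$$\mathrm E\|m_c-m\|^2\le\mathrm E\|m_c-\delta(X)\|^2\le\varepsilon.$$

*Proof.* Take a countable dense subset $\{c_j\}$ of that set, and priors $\Pi_j$ on $c_j+K$ from Lemma 2.1. Draw $\theta$ from $\Pi_j$, where $j$ is the first index with $\|c-c_j\|\le\eta$. The first inequality holds because $m=\mathrm E[m_c\mid X]$. ∎

For $\sigma\ge0$ and $\xi=(\lambda,t,a)\in\Xi=[0,\infty)^2\times(0,\pi/2]$, define
$$v(\xi)=\frac{t^2}{1+t^2},\qquad p(\sigma,\xi)=(\lambda-\sigma\cos a)^2+(t-\sigma\sin a)^2,\qquad g(\xi)=\log\frac{(1+t^2+\lambda^2)\sin^2a}{1+t^2}.$$

To interpret these, let $U,W$ be independent standard normal, $c=\sigma(U\cos a+W\sin a)$ and $\theta=\lambda U+tW$. Then $v$ is the Bayes risk when $U$ is known, and $p=\mathrm E(\theta-c)^2$. If $\sigma>0$, then $g/2$ is the difference of mutual informations $I(U;X)-I(U;c)$. The next lemma compares an arbitrary joint law with such Gaussian ones.

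**Lemma 2.3.** *Let $c$ have independent $\mathcal N(0,\sigma_i^2)$ coordinates, with finitely many $\sigma_i$ nonzero, and let $\mathrm E\|\theta\|^2<\infty$. There are $\xi_i\in\Xi$ such that*
$$\lambda_i^2+t_i^2=\mathrm E\theta_i^2,\qquad v(\xi_i)\le\mathrm E(m_{c,i}-m_i)^2,\qquad p(\sigma_i,\xi_i)\le\mathrm E(\theta_i-c_i)^2,\qquad\sum_ig(\xi_i)\ge0.$$

*Proof.* Put $q_i^2=\mathrm E(c_i-\mathrm E[c_i\mid X])^2$. Since the Gaussian law maximizes entropy for a given variance,
$$\sum_{\sigma_i>0}\log(\sigma_i^2/q_i^2)\le2I(c;X)\le\sum_i\log(1+\mathrm E\theta_i^2).\tag{1}$$
If $\sigma_i=0$, take $\xi_i=((\mathrm E\theta_i^2)^{1/2},0,\pi/2)$, for which $g(\xi_i)=\log(1+\mathrm E\theta_i^2)$.

If $\sigma_i>0$, then $q_i>0$ by (1). We work in the Hilbert space of square-integrable random variables. The variable $\zeta=\mathrm E[Z_i\mid c,X]=X_i-m_{c,i}$ satisfies
$$\|\zeta\|\le1,\qquad\langle\zeta,c_i\rangle=0,\qquad\langle\zeta,X_i\rangle=1.$$
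Adjoin one new orthogonal direction, and add a multiple of it to $\zeta$ to obtain a unit vector $z$. Then $y=X_i-z$ is orthogonal to $z$, with $\|y\|^2=\mathrm E\theta_i^2$ and $\|y-c_i\|^2=\mathrm E(\theta_i-c_i)^2$.

The unit vector $h=(c_i-\mathrm E[c_i\mid X])/q_i$ is orthogonal to all functions of $X$. Hence $b=\langle h,z\rangle=\langle h,m_i-m_{c,i}\rangle$. Also $|b|<1$, since $h\perp X_i$ and $z\not\perp X_i$. The unit vector $\omega=(h-bz)/\sqrt{1-b^2}$ satisfies
$$\langle c_i,\omega\rangle=\frac{q_i}{\sqrt{1-b^2}},\qquad\langle y,\omega\rangle=\frac{-b}{\sqrt{1-b^2}}.$$

Set $t_i=|\langle y,\omega\rangle|$, $\lambda_i^2=\|y\|^2-t_i^2$ and $\sigma_i\sin a_i=\langle c_i,\omega\rangle$. Then $v(\xi_i)=b^2\le\mathrm E(m_{c,i}-m_i)^2$. Splitting $y-c_i$ along $\omega$ and $\omega^\perp$ gives $p(\sigma_i,\xi_i)\le\|y-c_i\|^2$. Finally $g(\xi_i)=\log\{(1+\mathrm E\theta_i^2)q_i^2/\sigma_i^2\}$, so (1) gives the last claim. ∎

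### 2.2. Random anchors

Our estimators shrink towards randomly chosen targets. Given a finite measure $\mu$ of mass $|\mu|\ge1$, draw $\lfloor|\mu|\rfloor$ independent points from $\mu/|\mu|$ and call them *anchors*.

**Lemma 2.4.** *Let $D\ge2$ be an integer.*

*(a) A set of $\mu$-measure at least $D^4$ contains no anchor with probability at most $\mathrm e^{-D^4/2}$.*

*(b) Let $0\le\beta\le1$ and $\int\beta\,\mathrm d\mu\le D^{-2}$. With probability at least $1-2\mathrm e^{-D^3}$, at most $3D^3$ anchors have $\beta>D^{-5}$, and the sum of $\beta$ over the other anchors is at most $3D^{-2}$.*

*(c) Attach to each $u$ a region $A_u\subset\mathbb R^D$, and call $u$ active when $X\in A_u$. Suppose that $\mu\{u:x\in A_u\}\le D^{-2}$ for every $x$, and let $\mathcal M\subset\mathbb R^D$ have $\mathrm e^{O(D^2)}$ points. With probability tending to one as $D\to\infty$, every $\theta$ within $D^{-2}$ of $\mathcal M$ has a list of at most $3D^3$ anchors such that*
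$$P_\theta(\text{an unlisted anchor is active})\le4D^{-2}.$$

*Proof.* Part (a) is immediate. If independent $[0,1]$-valued variables have total mean at most $D^3$, Chernoff's bound shows that their sum exceeds $3D^3$ with probability at most $\mathrm e^{(\mathrm e-4)D^3}$. Applying this to $1\{\beta>D^{-5}\}$ and to $D^5\beta1\{\beta\le D^{-5}\}$ gives (b).

For (c), apply (b) to $\beta(u)=P_\theta(A_u)$ for each $\theta\in\mathcal M$. Then use the fact that the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\|\theta-\theta'\|$. ∎

### 2.3. Relationship to earlier work

Chatterjee (2014) and Chen et al. (2017) proved admissibility of least squares up to a constant factor, for a convex set known to the estimator. Brown et al. (1997) and Cai and Low (2005) studied superefficiency at or around a given point. Shrinkage towards several targets is due to George (1986). To our knowledge, $\mathcal E(K)$ has not been studied.

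The closest techniques come from control and coding theory. If each prior in Lemma 2.2 is a point mass, the problem becomes the vector version of the counterexample of Witsenhausen (1968). For that problem, Grover and Sahai (2010) introduced the information inequality (1) and a strategy based on the dirty-paper coding of Costa (1983). Grover et al. (2015) bounded the optimal cost to within a numerical factor of 1.3, and Choudhuri and Mitra (2012) reported that the strategy is asymptotically optimal.

Our constant for balls is the large-variance limit of the error of that strategy, and our estimators borrow its idea. The exponential regime draws on the sphere bound for infinite constellations (Poltyrev, 1994; Ingber et al., 2013). Covering by random points goes back to Rogers (1957).

The statistical problem asks for more than these results give. Lower bounds must allow arbitrary priors on each translate. Upper bounds must hold at every centre, and for all radii with one estimator.

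### 2.4. Asymptotic notation

The letter $C$ denotes absolute constants, and $x_+=\max(x,0)$. We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2\mathrm{Id})$ and put $\phi=\phi_1$. The radius of the ball with the same volume as a set $G$ is $\mathrm{rad}(G)$. In Section 3, $\ell=\log d$.

## 3. High-dimensional Gaussian model with a translated parameter space

Let
$$\psi(\rho)=\frac{(1-\rho^2)_+}{1+\rho^2}.$$

### 3.1. Main results for the high-dimensional model

**Theorem 3.1.** *(i) For every $d\ge1$ and $r\ge0$, we have $\mathcal E(r\mathbb B)\ge d\,\psi(r/\sqrt d)^2$.*

*(ii) For all large $d$ there is an estimator $\delta_d$ with $\sup_\theta R(\theta,\delta_d)\le d+C\sqrt{d\log d}$ and*
$$\mathcal L(r\mathbb B,\delta_d)^{1/2}\le\sqrt d\,\psi(r/\sqrt d)+C\sqrt{\log d}\qquad\text{for all }r\ge0.$$

The next theorem describes the transition at $\sqrt d$ and the regime beyond it.

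**Theorem 3.2.** *(i) For every real $s$,*
$$\frac{\mathcal E\big((\sqrt d+s\sqrt{\log d})\,\mathbb B\big)}{\log d}\to(1-s)_+^2,$$
*and the same estimators $\delta_d$ attain this limit.*

*(ii) For $1<\rho\le\sqrt2$, we have $-d^{-1}\log\mathcal E(\rho\sqrt d\,\mathbb B)\to(\rho^2-1-2\log\rho)/2$.*

Since $\mathcal E(K)$ decreases as $K$ grows, the decay is exponential for every $\rho>1$.

For a nonempty compact convex set $K$, let
$$\tau(K)=\min\{t\ge0:\mathrm{rad}(K+t\mathbb B)\ge\sqrt d\}.$$

**Theorem 3.3.** *(i) Every such $K$ satisfies $\mathcal E(K)^{1/2}\ge\tau(K)-\sqrt2$.*

*(ii) Given at most $\mathrm e^{d^2}$ such subsets of $\mathrm e^d\mathbb B$, the estimator $\delta_d$ can be chosen so that each of them satisfies*
$$\mathcal L(K,\delta_d)^{1/2}\le\sqrt d\,\psi\!\left(1-\frac{\tau(K)}{\sqrt d}\right)+C\sqrt{\log d}\le\frac{1+\sqrt2}{2}\,\tau(K)+C\sqrt{\log d}.$$

Thus, for convex $K\subset\mathrm e^d\mathbb B$, we have $\mathcal E(K)=o(d)$ if and only if $\tau(K)=o(\sqrt d)$. By Theorem 3.1(i), balls are asymptotically the hardest sets with a given $\tau$.

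Some excess over the minimax risk $d$ is necessary in Theorem 3.1(ii). The following result applies to the James–Stein estimator and to every minimax multiple shrinkage estimator.

**Proposition 3.4.** *If $\sup_\theta R(\theta,\delta)\le d$, then $\mathcal L(r\mathbb B,\delta)\ge\mathcal L(r\mathbb B,X)\ge d^2/(d+r^2)$.*

### 3.2. Proofs of theorems

For the three lower bounds, fix $\delta$, $\varepsilon>\mathcal L(K,\delta)$ and $\eta>0$. Let $c\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and take $\theta$ from Lemma 2.2. Let $f_c$ be the density of $X$ given $c$, and $f$ its marginal density. We let $\sigma\to\infty$ first, then $\eta\to0$ and $\varepsilon\downarrow\mathcal E(K)$.

**Proof of Theorem 3.1(i).** Take $\xi_i$ from Lemma 2.3, and write $v_i=v(\xi_i)$ and $p_i=p(\sigma,\xi_i)$. Since $\sum_ig(\xi_i)\ge0$ and $(\mathrm E\theta_i^2)^{1/2}\le\sigma+r+\eta$,
$$\prod_{i=1}^d\frac{\sigma\sin a_i}{\sqrt{1+t_i^2}}\ge\prod_{i=1}^d\frac{\sigma}{\sqrt{1+\mathrm E\theta_i^2}}\ge1-o(1).$$
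Because $\sigma\sin a_i\le t_i+\sqrt{p_i}$, the $i$th factor on the left is at most $\sqrt{v_i}+\sqrt{p_i(1-v_i)}$.

Put $x^2=d^{-1}\sum_iv_i$, so that $0\le x\le\min(1,\sqrt{\varepsilon/d})$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$1-o(1)\le x+\frac{r+\eta}{\sqrt d}\sqrt{1-x^2}.$$
Any $x\in[0,1]$ with $1\le x+\rho\sqrt{1-x^2}$ satisfies $x\ge\psi(\rho)$. Passing to the limit proves the claim. ∎

**Proof of Theorem 3.3(i) and the lower bound in Theorem 3.2(ii).** Let $t_K(s)=\min\{t\ge0:\mathrm{rad}(K+t\mathbb B)\ge s\}$. We show that
$$\mathcal E(K)\ge\mathrm E\,t_K(\|Z\|)^2.\tag{2}$$
By convexity, $m_c-c\in K+\eta\mathbb B$. Hence
$$\varepsilon\ge\mathrm E\,\mathrm{dist}\big(\delta(X)-c,\ K+\eta\mathbb B\big)^2.$$

Fix $t>0$. Put $G=K+(\eta+t)\mathbb B$ and $s=\mathrm{rad}(G)$, and let $\kappa$ be the value of $\phi$ on the sphere of radius $s$. Using $\phi\le\kappa+(\phi-\kappa)_+$, we get for every $L>0$
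$$\Pr(\delta(X)-c\in G)\le\Pr(\|X-c\|>L)+\int(\phi-\kappa)_++\kappa\,\mathrm{vol}(G)\int\sup_{\|y-x\|\le L}\phi_\sigma(y)\,\mathrm dx.$$
The last integral tends to one as $\sigma\to\infty$. The first term tends to zero as $L\to\infty$, uniformly in $\sigma$. Therefore
$$\limsup_{\sigma\to\infty}\Pr(\delta(X)-c\in G)\le\Pr(\|Z\|\le s)=\Pr(t_K(\|Z\|)\le t+\eta).$$
Integrating the complementary probabilities against $2t\,\mathrm dt$ and applying Fatou's lemma gives (2).

The Brunn–Minkowski inequality gives $\mathrm{rad}(G+t\mathbb B)\ge\mathrm{rad}(G)+t$, so $t_K$ is 1-Lipschitz. Since $\mathrm E(\|Z\|-\sqrt d)^2\le\mathrm E(\|Z\|^2-d)^2/d=2$, Theorem 3.3(i) follows.

For $K=r\mathbb B$, (2) gives $\mathcal E(K)\ge\Pr(\|Z\|>r+1)$. Cramér's theorem then yields the lower bound on $\mathcal E$ in Theorem 3.2(ii). ∎

**Proof of the lower bound in Theorem 3.2(i).** Let $K=r\mathbb B$, and let
$$H=-\log\{\phi_\sigma(c)f_c(X)/f(X)\}$$
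be minus the log posterior density of $c$. By Tweedie's formula, its gradient in $X$ is $m-m_c$. Put $\bar H=\mathrm E[H\mid c,\theta]$. The Gaussian Poincaré inequality, applied conditionally on $(c,\theta)$, gives $\mathrm E(H-\bar H)^2\le\varepsilon$.

Next,
$$-\log\phi(Z)-H=\log\frac{\phi_\sigma(X)}{f(X)}+\log\frac{f_c(X)}{\phi(Z)}+\log\frac{\phi_\sigma(c)}{\phi_\sigma(X)}.$$
The first two ratios have mean one, so the positive parts of their logarithms have $L^2$ norm at most $\sqrt2$. The third term is $(\|X\|^2-\|c\|^2)/(2\sigma^2)$, which tends to zero in $L^2$. For large $\sigma$, therefore,
$$\mathrm E(-\log\phi(Z)-\bar H)_+^2\le(\sqrt\varepsilon+3)^2.$$
Since $Z$ is independent of $\bar H$, Jensen's inequality allows us to replace $\bar H$ by $\mathrm EH$.

By Gibbs' inequality and $\|c-m_c\|\le r+\eta$,
$$\mathrm EH\le-\mathrm E\log\phi(c-m)\le\tfrac d2\log2\pi+\tfrac12(r+\eta+\sqrt\varepsilon)^2.$$
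Writing $\mathcal E=\mathcal E(r\mathbb B)$, we conclude that
$$\mathrm E\big(\|Z\|^2-(r+\sqrt{\mathcal E})^2\big)_+^2\le4(\sqrt{\mathcal E}+3)^2.\tag{3}$$

Now let $r=\sqrt d+s\sqrt\ell$ and $s_+<b<1$. Suppose that $\sqrt{\mathcal E}\le(b-s)\sqrt\ell$ for infinitely many $d$. For these $d$ the right side of (3) is $O(\ell)$. The left side is at least
$$d\,\Pr\big(\|Z\|^2\ge(\sqrt d+b\sqrt\ell)^2+\sqrt d\big)=d^{\,1-b^2+o(1)}$$
by Cramér's moderate deviation theorem. This is a contradiction, and letting $b\uparrow1$ proves the bound. ∎

The upper bounds rest on the next lemma, whose proof follows that of Proposition 3.4. Put
$$w(t)=t\sqrt{\frac d{d+t^2}},\qquad\varrho(t)^2=d+t^2+2\sqrt{(d+2t^2)\ell}+2\ell.$$
Both functions are increasing and 1-Lipschitz, and $\varrho(t)\le\sqrt{d+t^2}+\sqrt{2\ell}$.

**Lemma 3.5.** *Let $d$ be large, and let $\mathcal K$ be a family of at most $2\mathrm e^{d^2}$ nonempty compact subsets of $\mathrm e^d\mathbb B$. There is an estimator $\delta_d$, with maximal risk at most $d+C\sqrt{d\ell}$, that has the following property. If $K\in\mathcal K$ and an integer $0\le t\le2d^{3/4}$ satisfy*
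$$\mathrm{rad}(K+t\mathbb B)\ge\varrho(t)+2,\tag{4}$$
*then every translate of $K$ contains a point $\theta$ with*
$$R(\theta,\delta_d)^{1/2}\le w(t)+C+C\sqrt\ell\;1\{t>\sqrt d/6\}.$$

**Proof of the upper bounds in Theorems 3.1–3.3.** Let $\mathcal K$ consist of the given convex sets and the balls of radii $0,1,\dots,d$. For $K\in\mathcal K$, put $r=\sqrt d-\tau(K)$ and $r'=r-2\sqrt\ell$.

If $r'<d^{1/4}$, then $\sqrt d\,\psi(r/\sqrt d)\ge\sqrt d-C$, and the bound on the maximal risk suffices.

Otherwise let $t'=(d-r'^2)/(2r')$ and $t=\lceil t'\rceil$. Then $\tau(K)\le t\le2d^{3/4}$ and $r'+t\ge\sqrt{d+t^2}$. By Brunn–Minkowski,
$$\mathrm{rad}(K+t\mathbb B)\ge r+t\ge\sqrt{d+t^2}+2\sqrt\ell\ge\varrho(t)+2.$$
Moreover $w(t')=\sqrt d\,\psi(r'/\sqrt d)$, and $\psi$ is 2-Lipschitz. Lemmas 2.1 and 3.5 give the first inequality in Theorem 3.3(ii). The second follows from $(1+\rho)/(1+\rho^2)\le(1+\sqrt2)/2$.

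We have $\tau(r\mathbb B)=(\sqrt d-r)_+$, and $\mathcal L$ decreases as the set grows. Rounding the radius down therefore gives Theorem 3.1(ii).

For Theorem 3.2(i), fix $\eta>0$ and take $t=\lceil\{(1-s)_++\eta\}\sqrt\ell\,\rceil$. Then $\varrho(t)=\sqrt d+\sqrt\ell+o(1)$, so (4) holds for the ball of radius $\lfloor\sqrt d+s\sqrt\ell\rfloor$. Hence $\mathcal L^{1/2}\le t+C$ for this ball, and we let $\eta\to0$.

For Theorem 3.2(ii) we use a theorem of Erez et al. (2005). For $1<\rho'\le\sqrt2$, there are lattices in $\mathbb R^d$ with covering radius $(1+o(1))\rho'\sqrt d$ such that $Z$ leaves the Voronoi cell with probability at most
$$\exp\{-d(\rho'^2-1-2\log\rho')/2+o(d)\}.$$
Take $\rho'<\rho$ and estimate $\theta$ by the nearest lattice point. For large $d$, every ball of radius $\rho\sqrt d$ contains a lattice point. At that point the loss vanishes unless $Z$ leaves the cell, and it never exceeds $4\|Z\|^2$. The risk there is thus at most $16d$ times the probability above, plus $4\mathrm E\|Z\|^21\{\|Z\|>2\sqrt d\}$, which is of smaller order. Letting $\rho'\uparrow\rho$ completes the proof. ∎

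**Proof of Proposition 3.4.** Under the prior $\mathcal N(0,\sigma^2\mathrm{Id})$, the average risk of $\delta$ exceeds the Bayes risk by at most $d/(1+\sigma^2)$. The same is true of $X$. This excess is the squared $L^2$ distance to the posterior mean, so
$$\mathrm E\|\delta(X)-X\|^2\le\frac{4d}{1+\sigma^2}\qquad\text{for }X\sim\mathcal N(0,(1+\sigma^2)\mathrm{Id}).$$

For $\theta\in c+r\mathbb B$, the density of $P_\theta$ is at most a constant, depending only on $d$ and $r$, times that of $\mathcal N(c,2\,\mathrm{Id})$. Average over $c\sim\mathcal N(0,(\sigma^2-1)\mathrm{Id})$ and let $\sigma\to\infty$. This produces balls on which $\sup_\theta\mathrm E_\theta\|\delta(X)-X\|^2$ is arbitrarily small, so that the risk of $\delta$ is uniformly close to $d$. The first inequality follows.

The second holds because $r^2X/(d+r^2)$ has risk at most $dr^2/(d+r^2)$ on $r\mathbb B$. ∎

**Proof of Lemma 3.5.**

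*Step 1: the anchors.* Let $\mathbb T=\mathbb R^d/L\mathbb Z^d$ with $L=10\mathrm e^d$, and let $r_k=\sqrt d\,\mathrm e^{k/d}$ for $0\le k\le\lceil d\ell\rceil$. An anchor is a pair $(u,k)$ with $u\in\mathbb T$. Its region is the periodic union of the balls of radius $r_k$ around $u$.

On level $k$, give $\mu$ the constant density $d^{-4}/\mathrm{vol}(r_k\mathbb B)$. Then Lemma 2.4(c) applies with $D=d$ and with a $d^{-2}$-net $\mathcal M$ of $\mathbb T$, which has $\mathrm e^{O(d^2)}$ points. By periodicity it provides a list for every $\theta\in\mathbb R^d$.

Discard each anchor that lies within $\sqrt d/2$ of an anchor drawn earlier. We claim that the remaining anchors meet every target $(c+K+t\mathbb B)\times\{k\}$, where $c\in\mathcal M$, the pair $(K,t)$ satisfies (4), and $k$ is the least level with $r_k\ge\varrho(t+1)$. Such a target $G$ has
$$\mu(G)\ge\frac{d^{-4}}{\mathrm e}\left(\frac{\varrho(t)+2}{\varrho(t)+1}\right)^d\ge d^4.$$

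Let $\beta(u)$ be the fraction of $c+K+t\mathbb B$ that lies within $\sqrt d/2$ of $u$. Then $\beta\le2^{-d}\le d^{-5}$ and $\int\beta\,\mathrm d\mu\le d^{-2}$. By Lemma 2.4(b), the anchors together block at most half of the target, except with probability $2\mathrm e^{-d^3}$.

While at most half is blocked, each new draw is a retained point of $G$ with conditional probability at least $\mu(G)/(2|\mu|)$. So $G$ is missed with probability at most $2\mathrm e^{-d^3}+\mathrm e^{-d^4/4}$. There are $\mathrm e^{O(d^2)}$ targets, so the claim holds with probability tending to one.

Fix a realization for which the claim and Lemma 2.4(c) both hold, and lift the retained anchors periodically to $\mathbb R^d$.

*Step 2: the estimator.* Let
$$\delta_u^{\mathrm{JS}}(x)=u+\left(1-\frac{d-2}{\|x-u\|^2}\right)_+(x-u).$$
Put $\delta_d(X)=\delta^{\mathrm{JS}}_{\hat u}(X)$, where $\hat u$ is the active anchor nearest to $X$. If no anchor is active, put $\delta_d(X)=X$. In either case $\|\delta_d(X)-X\|\le\sqrt d$, so an event of probability $O(1/d)$ contributes $O(1)$ to the risk.

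Fix $\theta$. When $\|Z\|\le2\sqrt d$, only the lift nearest to $\theta$ of each listed anchor can be active. Outside an event of probability $O(d^{-2})$, only listed anchors are active, and
$$\big|\|Z\|^2-d\big|\le C\sqrt{d\ell},\qquad|\langle Z,\theta-u\rangle|\le C\sqrt\ell\,\|\theta-u\|\quad\text{for all listed }u.$$

Write $T=\|\theta-u\|$ and $\kappa=\sqrt{\ell/d}$. On this good event,
$$\|X-u\|^2=(d+T^2)(1+O(\kappa)),\qquad\langle Z,X-u\rangle=d+O(\kappa(d+T^2)).\tag{5}$$
Therefore $h=\min\{1,(d-2)/\|X-u\|^2\}$ equals $(1+O(\kappa))\,d/(d+T^2)$, and
$$\|\delta_u^{\mathrm{JS}}(X)-\theta\|^2=\|Z-h(X-u)\|^2=d-\frac{d^2}{\|X-u\|^2}+O(\kappa d).\tag{6}$$
This proves the bound on the maximal risk.

*Step 3: the good point.* Let $(K,t)$ satisfy (4). By Step 1, any translate of $K$ contains a point $\theta$ at distance $T_0\le t+1$ from a retained anchor $u_0$ whose radius is at least $\varrho(t+1)$. Add $u_0$ to the list of $\theta$.

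The noncentral chi-square bound of Birgé (2001, Lemma 8.1) states that $P_\theta(\|X-u_0\|>\varrho(T_0))\le\mathrm e^{-\ell}$. So $u_0$ is active except with probability $1/d$.

When $u_0$ is active and the good event holds, (6) shows that the loss of $\delta_d$ exceeds that of $\delta^{\mathrm{JS}}_{u_0}$ by at most $O(\kappa d)$. If $T_0\le\sqrt d/5$, every other retained anchor has $T\ge0.3\sqrt d$, and then (5) forces $\hat u=u_0$.

The standard James–Stein bound gives
$$R(\theta,\delta^{\mathrm{JS}}_{u_0})\le d-\frac{(d-2)^2}{d+T_0^2}\le w(T_0)^2+4.$$
Hence
$$R(\theta,\delta_d)\le w(T_0)^2+C+C\sqrt{d\ell}\;1\{T_0>\sqrt d/5\}.$$
When the indicator is one, both $w(T_0)$ and $t$ exceed $\sqrt d/6$. Taking square roots proves the lemma. ∎

## 4. Gaussian infinite sequence model with centres in a Sobolev ellipsoid

Consider noise variance $1/n$ and the ellipsoid $\sum_ii^{2\alpha}\theta_i^2\le Q$, with $\alpha,Q>0$. Put $N=n^{1/(2\alpha+1)}$. After rescaling to unit noise, the ellipsoid becomes
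$$\Theta_n=\Big\{\theta:\sum_i(i/N)^{2\alpha}\theta_i^2\le QN\Big\}.$$
A risk of $N$ corresponds to the usual rate $n^{-2\alpha/(2\alpha+1)}$.

### 4.1. Existing result for the sequence model

Call $\sigma$ a *profile* if it is a nonnegative step function, with compact support in $(0,\infty)$, such that $\int x^{2\alpha}\sigma(x)^2\,\mathrm dx<Q$. Pinsker (1980) proved that the minimax risk over $\Theta_n$ is $(P_*+o(1))N$, where
$$P_*=\sup_\sigma\int\frac{\sigma(x)^2}{1+\sigma(x)^2}\,\mathrm dx\in(0,\infty).$$
This risk is attained by a diagonal linear estimator with weights in $[0,1]$.

### 4.2. Main result for the sequence model

For $0\le\nu\le k$, define
$$F_{k,\nu}(\sigma)=\inf_{\xi\in\Xi}\{v(\xi)+k\,p(\sigma,\xi)-\nu\,g(\xi)\}.$$
Since $g\le\log(1+\lambda^2)$, this is finite and $F_{k,\nu}(0)=0$. Let
$$\Phi(\rho)=\sup\left\{\int F_{k,\nu}(\sigma(x))\,\mathrm dx-k\rho^2\right\},$$
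where the supremum is over profiles $\sigma$ and $0\le\nu\le k$.

**Theorem 4.1.** *(i) For all estimators $\delta_n$ and all $\rho\ge0$,*
$$\liminf_{n\to\infty}\frac1N\sup_{c\in\Theta_n}\mathcal R(c+\rho\sqrt N\,\mathbb B,\ \delta_n)\ge\Phi(\rho).$$

*(ii) There is one sequence $\delta_n$ for which this quantity converges to $\Phi(\rho)$ for every $\rho\ge0$.*

*(iii) The function $\Phi$ is continuous, nonincreasing and convex in $\rho^2$, and $\Phi(0)=P_*$. There is $\rho_*\in(0,\sqrt{2P_*}\,]$ such that $\Phi(\rho)>0$ exactly when $\rho<\rho_*$.*

Since $\mathcal R(\{c\},\delta)=R(c,\delta)$, the case $\rho=0$ is Pinsker's theorem. The estimators in (ii) are therefore sharp minimax. They also admit no uniform improvement of the order of the minimax risk on any ball of radius $\rho_*\sqrt N$ centred in $\Theta_n$. By (i), no estimator has this property at a smaller radius.

### 4.3. Proof of the theorem

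Part (iii) is a calculation, given in Appendix A.

**Proof of (i).** Fix $k$, $\nu$ and a profile $\sigma$. Suppose that the supremum in (i) is less than $\varepsilon N$ along a subsequence.

Let $c$ have independent $\mathcal N(0,\sigma(i/N)^2)$ coordinates, and let $c^*$ be its projection onto $\Theta_n$. By the law of large numbers, $\Pr(c\notin\Theta_n)\to0$. Hence $\mathrm E\|c-c^*\|^2\le\mathrm E\|c\|^21\{c\notin\Theta_n\}=o(N)$.

Apply Lemma 2.2 to $c^*$ with $\eta=1$. Since $\theta$ depends on $c$ only through $c^*$,
$$\mathrm E\|m_c-m\|^2\le\varepsilon N,\qquad\mathrm E\|\theta-c\|^2\le(\rho^2+o(1))N.$$
Lemma 2.3 now gives
$$\sum_iF_{k,\nu}(\sigma(i/N))\le(\varepsilon+k\rho^2+o(1))N.$$
Divide by $N$ and pass to the limit. ∎

**Proof of (ii).** Fix $\eta\in(0,1)$ and a finite set of positive radii. Until the last step, constants may depend on these.

*Step 1: finitely many profiles.* For $c\in\Theta_n$, let $c'$ be its restriction to $\eta N<i\le N/\eta$. Then $\|c'\|^2\le Q\eta^{-2\alpha}N$.

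Partition $(\eta,1/\eta]$ into intervals on which $x^{2\alpha}$ is nearly constant, and let $J_1,J_2,\dots$ be the corresponding blocks of indices. Slightly shrink the root mean square of $c$ on each block and round it down. If the partition is fine enough, this gives a finite set of profiles, constant on the intervals and zero outside them, with the following property. For large $n$, every $c\in\Theta_n$ has one of these profiles, with values $\sigma_j$, such that
$$\sum_j\big(\|c_{J_j}\|-\sigma_j|J_j|^{1/2}\big)^2\le\eta^2N.\tag{7}$$

*Step 2: choice of parameters.* For each of these profiles $\sigma$ and each chosen radius $\rho$, we find a $\Xi$-valued step function $\xi(x)$ with
$$\int v<\Phi(\rho)+\eta,\qquad\int p<\rho^2,\qquad\int g>0.\tag{8}$$

Consider the triples $(\int v,\int p,\int(p-g))$ over step functions on $(\eta,1/\eta]$. They form a convex set, because intervals can be subdivided. Suppose that no triple is coordinatewise below $(\Phi(\rho)+\eta,\rho^2,\rho^2)$. Separation then gives a nonzero $(l_1,l_2,l_3)\ge0$ such that every step function satisfies
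$$l_1\!\int v+l_2\!\int p+l_3\!\int(p-g)\ge l_1(\Phi(\rho)+\eta)+(l_2+l_3)\rho^2.$$
The choice $\xi=(0,\sigma,\pi/2)$ has $p=g=0$, so $l_1>0$. Normalizing $l_1=1$ and taking $k=l_2+l_3$ and $\nu=l_3$ contradicts the definition of $\Phi$.

Thus some step function satisfies the first two inequalities in (8), together with $\int(p-g)<\rho^2$. Choose $h$ with $(-\int g)_+<h<\rho^2-\int p$. Beyond $1/\eta$, append an interval of length $h/\lambda^2$ on which $\xi=(\lambda,0,\pi/2)$. This adds $h$ to $\int p$ and $h\lambda^{-2}\log(1+\lambda^2)$ to $\int g$, so (8) holds for small $\lambda$.

Extend all these step functions by $(0,0,\pi/2)$ to a common interval $(\eta,x_*]$. Let $J=\{i:\eta N<i\le x_*N\}$ and $D=|J|$, which is of order $N$. The indices in $J$ beyond $N/\eta$ form one more block, on which $\sigma$ and $c'$ vanish.

*Step 3: the anchors.* Work in $\mathbb R^J$. For each pair $(\sigma,\rho)$, write $(\lambda_i,t_i,a_i)=\xi(i/N)$, $\Lambda=\mathrm{diag}(\lambda_i)$ and $T=\mathrm{diag}(t_i)$. An anchor is $u=(\sigma,\rho,O,U)$, where $O$ is block-diagonal orthogonal and $U\in\mathbb R^J$.

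Let $\delta_u$ be the posterior mean under the prior $\mathcal N(O\Lambda U,\,OT^2O^\top)$, and let $f_u$ be the corresponding marginal density of $X_J$. Let $f_O$ be the average of $f_u$ over standard normal $U$. By (8), we can choose $\gamma'$ and $\gamma$ with
$$\gamma_1:=-\int\log\sin a\;<\;\gamma'<\gamma\;<\;\gamma_2:=\frac12\int\log\Big(1+\frac{\lambda^2}{1+t^2}\Big).$$
Put $A_u=\{f_u>\mathrm e^{\gamma N}f_O\}$.

For each pair $(\sigma,\rho)$, let $\mu$ be $\mathrm e^{\gamma'N}$ times the product of Haar and standard normal measure, restricted to $\|U\|\le2\sqrt D$. By Markov's inequality, $\mu\{u:x\in A_u\}$ is exponentially small, uniformly in $x$.

Say that $u$ *serves* $c$ at radius $\rho$ if some $\theta\in\mathbb R^J$ satisfies
$$\|\theta-c'\|<(\rho+2\eta)\sqrt N,\qquad R(\theta,\delta_u)<(\Phi(\rho)+\eta)N,\qquad P_\theta(A_u^{\mathrm c})<N^{-1/2}.\tag{9}$$
We claim that these anchors have $\mu$-measure at least $D^4$, uniformly in $c\in\Theta_n$.

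Take the profile in (7). In each block, let $\tilde V$ have the direction of $c'$, or any direction if $c'$ vanishes there. Give it an independent chi-distributed length, with the block size as degrees of freedom. For an independent Haar matrix $O$, the vector $V=O^\top\tilde V$ is standard normal.

Draw $(U,W)$ from the conditional law of two independent standard normal vectors given $U_i\cos a_i+W_i\sin a_i=V_i$ for all $i$. Then $(U,W)$ is standard normal. Put $\theta=O(\Lambda U+TW)$.

The matrix $\Sigma=\mathrm{diag}(\sigma(i/N))$ commutes with $O$. The law of large numbers and (7) therefore give
$$\|\theta-\Sigma\tilde V\|^2=N\!\int p+o_P(N),\qquad\|\Sigma\tilde V-c'\|\le(\eta+o_P(1))\sqrt N,$$
$$R(\theta,\delta_u)=\sum_i\frac{t_i^2W_i^2+t_i^4}{(1+t_i^2)^2}=N\!\int v+o_P(N).$$

As a function of $(U,W,O^\top Z)$, the variable $\log(f_u/f_O)(\theta+Z)$ is a sum of independent terms. Its mean is $(\gamma_2+o(1))N$ and its variance is $O(N)$. Chebyshev's inequality gives $\mathrm E\,P_\theta(A_u^{\mathrm c})=O(1/N)$. So (9) holds with probability tending to one, as does $\|U\|\le2\sqrt D$.

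Given $\tilde V$, the log density of $(O,U)$ with respect to the product of Haar and standard normal measure is
$$\sum_i\left\{-\log\sin a_i-\frac{(U_i-V_i\cos a_i)^2}{2\sin^2a_i}+\frac{U_i^2}2\right\}=\gamma_1N+o_P(N).$$
By change of measure, the anchors serving $c$ have $\mu$-measure at least $\frac12\mathrm e^{(\gamma'-\gamma_1)N/2}$. This proves the claim.

Now apply Lemma 2.4(a) to a 1-net of the set of vectors $c'$. Apply Lemma 2.4(c) to a $D^{-2}$-net of a ball of radius $O(\sqrt N)$ that contains every $\theta$ in (9) and the restriction of $\Theta_n$ to $J$. Both nets have $\mathrm e^{O(D\log D)}$ points. Fix anchors such that every point of the first net is served at every chosen radius, and every $\theta$ in that ball has a list.

*Step 4: selection.* The candidates are the estimators $\delta_u$ of the active anchors, together with Pinsker's estimator restricted to $J$. Each has the form $x\mapsto b+Sx$, with $S$ symmetric, $0\preceq S\preceq\mathrm{Id}$ and $\|b\|=O(\sqrt N)$. Select one that minimizes Mallows' criterion
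$$\|X_J-b-SX_J\|^2+2\operatorname{tr}S.$$
The criterion equals the loss plus
$$\|Z_J\|^2-2\{\langle Z_J,\,b+S\theta-\theta\rangle+Z_J^\top SZ_J-\operatorname{tr}S\}.$$

Fix $\theta$ in the ball above. Standard tail bounds for Gaussian linear and quadratic forms show that the expression in braces is $O(\sqrt{N\log N})$ for all $O(D^3)$ listed candidates and Pinsker's estimator, except with probability $D^{-2}$. We may add a serving anchor to the list. Every candidate has loss $O(N+\|Z_J\|^2)$, so events of probability $O(N^{-1/2})$ contribute $o(N)$ to the risk.

The selected estimator therefore has risk at most that of Pinsker's estimator plus $o(N)$. At a point $\theta$ satisfying (9), its risk is at most $(\Phi(\rho)+\eta+o(1))N$.

*Step 5: conclusion.* Let $\delta_n$ equal $X_i$ for $i\le\eta N$, the selected estimator on $J$, and zero beyond $J$. Its maximal risk over $\Theta_n$ is at most $(P_*+\eta+Q\eta^{2\alpha}+o(1))N$.

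Given $c\in\Theta_n$ and a chosen radius $\rho$, take $\theta$ from (9) for the net point nearest to $c'$. Extend it by $c_i$ for $i\le\eta N$ and by zero beyond $J$. The resulting point lies within $(\rho+2\eta+\sqrt Q\,\eta^\alpha)\sqrt N+1$ of $c$, and the risk there is at most $(\Phi(\rho)+2\eta+o(1))N$.

Finally take $\eta=1/j$ and the radii $1/j,2/j,\dots,j$, with $j=j(n)\to\infty$ slowly enough. Lemma 2.1 and the continuity of $\Phi$ give the required upper bound for every $\rho>0$. The bound on the maximal risk gives it for $\rho=0$. Part (i) supplies the matching lower bound. ∎

## 5. Discussion and conclusions

When the centre is unknown, ε-admissibility has a sharp threshold. Below it, the Stein effect applies to every estimator. Above it, the effect can be made negligible at all centres at once, while keeping the leading constant of the minimax risk.

Several questions remain open. We do not know the exact exponent for $\rho>\sqrt2$, or the exact constant for a general convex set. The function $\Phi$ is given by a variational formula rather than in closed form.

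The estimators in Theorem 4.1 depend on $(\alpha,Q)$, and the upper bound there concerns whole balls rather than their intersections with the ellipsoid. Our constructions use exponentially many anchors and make no claim to computational efficiency. We have not treated the Poisson model.

## Appendix A. Calculation used in Theorem 4.1(iii)

The function $\Phi$ is a supremum of nonincreasing affine functions of $\rho^2$. Taking $k=0$ gives $\Phi\ge0$, and taking $\xi=(0,\sigma,\pi/2)$ gives $\Phi\le P_*$. So $\Phi$ is finite, nonincreasing, lower semicontinuous and convex in $\rho^2$. It is therefore continuous on $[0,\infty)$.

Fix $\sigma>0$, put $v_0=\sigma^2/(1+\sigma^2)$, and let $k\to\infty$ with $\nu=1$. Near-minimizers in the definition of $F_{k,1}(\sigma)$ stay in a compact subset of $\Xi$, and their limit points have $p=0$. At such a point $v\le v_0$ and $g=\log(v/v_0)$. Since $x-\log x$ decreases on $(0,1)$, we get $v-g\ge v_0$. Hence $F_{k,1}(\sigma)\uparrow v_0$, and $\Phi(0)=P_*$.

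Finally, $\xi=(\sigma,0,a)$ with $\sin^2a=1/(1+\sigma^2)$ has $v=g=0$ and $p=2\sigma^2(1-\cos a)\le2v_0$. Thus $\Phi(\rho)=0$ for $\rho^2\ge2P_*$. ∎
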